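# Dwell Time Bound of Q-Learning: How Often Does the Switching System Switch?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning with a constant step-size $\alpha$ can be written as a stochastic switching system whose switching signal is the greedy policy. Existing analyses of this system bound its state and allow the signal to be arbitrary. This paper asks how often the signal actually switches. We prove that under i.i.d. sampling, the steady-state probability of a switch is at most $\sqrt\alpha$ in every finite Markov decision process. The bound does not depend on the numbers of states and actions, the discount factor, the sampling distribution or the action gaps, and it permits ties. Its order is optimal, and for small $\alpha$ we determine the worst case within a factor of $1.26$. We also give finite-time bounds on the number of switches, a nearly matching lower bound, and extensions to experience replay and linear function approximation. In contrast, under $\varepsilon$-greedy sampling a fraction $1-\varepsilon$ of all updates can be switches, however small $\alpha$ is. The proof compares Q-learning with a system that runs backward in time.

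**Index Terms.** Reinforcement learning, Q-learning, switching system, dwell time, policy churn, finite-time analysis

## I. Introduction

The estimation error of Q-learning [1] is well understood, both asymptotically [2] and in finite time [3], [4]. One route to such results, developed by Lee, Hu and He [5] and by Lee [6], models the algorithm as a switching system. Each deterministic policy is a mode, and the active mode is the policy that is greedy for the current iterate. In [6], the final iterate is enclosed between two comparison systems, which gives an error bound for every constant step-size $\alpha\in(0,1)$.

That analysis uses stability under arbitrary switching, so it says nothing about the switching signal itself. A basic characteristic of a switching signal is its average dwell time [7], the number of steps per switch. For Q-learning, this is how long the recommended policy stays unchanged. We therefore ask: *how often does the switching system of Q-learning switch?*

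Error bounds answer this question only when all action gaps exceed the error. Nor does a small step-size evidently help. Each update is small, but two action values may remain closer to each other than one update, and bootstrapping feeds their fluctuations back to them through the rest of the table.

We show that there is nevertheless a universal answer. Let $S_N$ be the number of changes of the greedy policy in the first $N$ updates. In the setting of [6], with $Q_0$ uniform on $[-1,1]^{|\mathcal S\times\mathcal A|}$, we prove
$$
\mathbb E[S_N]\le 1+\sqrt{\frac N2\left(N\ln\frac1{1-\alpha}+|\mathcal S\times\mathcal A|\ln\frac1{1-\gamma}\right)},\tag{1}
$$
where $|\mathcal S\times\mathcal A|$ is the number of state-action pairs and $\gamma$ is the discount factor. A change at any state counts as a switch. The long-run average dwell time is almost surely at least $\sqrt{2/\ln(1/(1-\alpha))}\approx\sqrt{2/\alpha}$. If $p^*(\alpha)$ denotes the supremum of the steady-state switching probability over all problems, then
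$$
\frac{\sqrt\alpha}{20}\le p^*(\alpha)\le\sqrt\alpha\quad\text{for all }\alpha\in(0,1),\tag{2}
$$
and
$$
0.564<\frac1{\sqrt\pi}\le\liminf_{\alpha\to0}\frac{p^*(\alpha)}{\sqrt\alpha}\le\limsup_{\alpha\to0}\frac{p^*(\alpha)}{\sqrt\alpha}\le\frac1{\sqrt2}<0.708.\tag{3}
$$

The reason is as follows. An update changes one coordinate, so it multiplies volumes by at least $1-\alpha$ in any dimension. In steady state, this allows the new table to carry at most $\ln\frac1{1-\alpha}$ nats of information about the sample just used. Switches, on the other hand, reveal such information, because they always favor the sampled action when the temporal-difference (TD) error is positive and disfavor it when the TD error is negative. Hence they must be rare.

*Related Works.* The switching system viewpoint has been refined through joint spectral radii [8] and one-sided error bounds [9]. The sharp horizon dependence of the error is due to Li et al. [3], and Peng [4] gives recent bounds for a single trajectory. Zhang and Xie [10], [11] study the stationary law and its bias, including the case of tied actions. These works concern the values rather than the number of switches. Schaul et al. [12] measured changes of the greedy policy experimentally and named the phenomenon policy churn. Bai et al. [13] limit the number of deployed policies by modifying the algorithm. Square-root bounds are known for sign changes of a random walk [14] and for leader changes among independently perturbed cumulative losses [15], where there is no bootstrapping. We know of no earlier gap-free bound on the switching rate of Q-learning.

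The proof uses three ideas from other areas. The mutual information above is the Furstenberg entropy [16], whose relation to volume contraction is classical; see [17] and the nonstationary treatment in [18]. Counting crossings with a forward and a backward martingale is due to Lyons and Zheng [19]. Using monotonicity to write a flip as a signed difference is standard for Boolean functions [20]. The new step is to show that the switches of Q-learning have this form despite bootstrapping, and that volume contraction then controls their number.

## II. Preliminaries

### A. Notation

We write $\operatorname{vol}$ for Lebesgue measure and $\mathbf 1\{\cdot\}$ for an indicator. For probability measures $\mathsf P$ and $\mathsf R$, we write $\mathsf P(f)=\int f\,d\mathsf P$ and $\mathrm{TV}(\mathsf P,\mathsf R)=\sup_B|\mathsf P(B)-\mathsf R(B)|$, and $\mathrm{KL}(\mathsf P\|\mathsf R)$ is the relative entropy. All sets and functions are Borel.

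We use three standard facts.

- *Azuma–Hoeffding inequality.* Let $M$ be a sum of $N$ martingale differences, each conditionally supported on an interval of length one. Then $\mathbb E e^{uM}\le e^{Nu^2/8}$ and $\mathbb P[M>u]\le e^{-2u^2/N}$ for $u>0$.
- *Donsker–Varadhan formula* [21]. On a Polish space, $\mathrm{KL}(\mathsf P\|\mathsf R)=\sup_\psi\{\mathsf P(\psi)-\ln\mathsf R(e^\psi)\}$, where $\psi$ ranges over bounded continuous functions.
- *Pinsker and Bretagnolle–Huber inequalities* [22]. $\mathrm{TV}\le\min\{\sqrt{\mathrm{KL}/2},\sqrt{1-e^{-\mathrm{KL}}}\}$.

### B. Markov decision problem

Consider a Markov decision process (MDP) with finite state set $\mathcal S$, action set $\mathcal A=\{1,\dots,|\mathcal A|\}$, transition probabilities $P(s,a,s')$, rewards $r(s,a,s')$ and discount factor $\gamma\in[0,1)$. Put
$$
n=|\mathcal S\times\mathcal A|,\qquad H=\frac1{1-\gamma},\qquad \mathcal Q=[-H,H]^n.
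$$
For $Q\in\mathbb R^n$, the greedy action $\pi_Q(s)$ is the smallest maximizer of $Q(s,\cdot)$. The optimal Q-function is $Q^*$.

### C. Switching system

In [5], [6], Q-learning is written as
$$
Q_{k+1}-Q^*=A_{\sigma_k}(Q_k-Q^*)+b_{\sigma_k}+\alpha w_k,\qquad \sigma_k=\pi_{Q_k},
$$
with one matrix and one offset for each deterministic policy, and with martingale difference noise $w_k$. We need only the signal $\sigma_k$. Its number of switches is
$$
S_N=\sum_{k=0}^{N-1}\mathbf 1\{\sigma_{k+1}\ne\sigma_k\},
$$
and its long-run average dwell time is $\liminf_{N\to\infty}N/S_N$. Unlike the definition in [7], this one does not require a bound on every time window.

### D. Assumptions and definitions

A sample is a triple $z=(s,a,s')\in\mathcal Z:=\mathcal S\times\mathcal A\times\mathcal S$. Its TD error and update map are
$$
\delta_z(Q)=r(z)+\gamma\max_{b\in\mathcal A}Q(s',b)-Q(s,a),\qquad F_z(Q)=Q+\alpha\,\delta_z(Q)\,e_{s,a},
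$$
where $e_{s,a}$ is a coordinate vector. Q-learning is the recursion $Q_{k+1}=F_{z_k}(Q_k)$. The following assumptions hold unless stated otherwise.

**Assumption 1.** The samples $z_k$ are i.i.d. with law $\mu(s,a,s')=d(s,a)P(s,a,s')$, where $d_{\min}:=\min_{s,a}d(s,a)>0$. They are independent of $Q_0$.

**Assumption 2.** The step-size $\alpha\in(0,1)$ is constant. We put $\lambda=\ln\frac1{1-\alpha}$.

**Assumption 3.** $|r(z)|\le1$ for all $z$.

**Assumption 4.** $Q_0$ is uniform on an axis-parallel cube of side $2\eta>0$ contained in $\mathcal Q$.

**Remark 1.** The algorithm in [6] starts from a random table with $\|Q_0\|_\infty\le1$. The uniform choice corresponds to $\eta=1$. Since $\eta$ enters only through a logarithm, a tiny random perturbation of a given table is also covered. Deterministic tables are treated in Corollary 1.

The next lemma collects known properties (cf. [10], [23]). Put $\ell=\lceil\ln(2n)/d_{\min}\rceil$ and $\kappa=1-\alpha(1-\gamma)/2$.

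**Lemma 1.** Each $F_z$ maps $\mathcal Q$ into itself and is nonexpansive in $\|\cdot\|_\infty$. Two trajectories that start in $\mathcal Q$ and use the same samples satisfy
$$
\mathbb E\|Q_k-Q_k'\|_\infty\le\kappa^{\lfloor k/\ell\rfloor}\,\mathbb E\|Q_0-Q_0'\|_\infty.\tag{4}
$$
The chain has a unique stationary law $\nu$ on $\mathcal Q$, and $Q_k$ converges in law to $\nu$ from every initial law on $\mathcal Q$.

*Proof.* The updated entry has absolute value at most $(1-\alpha)H+\alpha(1+\gamma H)=H$. If two tables are within distance $C$, their updated entries differ by at most $(1-\alpha+\alpha\gamma)C$. Hence the distance never grows, and it is multiplied by at most $1-\alpha(1-\gamma)$ over a block in which every pair is sampled. A block of length $\ell$ misses some pair with probability at most $ne^{-\ell d_{\min}}\le1/2$, which gives (4).

By (4), the $\ell$-step transition operator is a contraction in the Wasserstein-1 distance. The last claim follows from Banach's fixed point theorem. ∎

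**Definition 1.** The *steady-state switching probability* is
$$
p_\infty=\mathbb P[\pi_{F_z(Q)}\ne\pi_Q],\qquad (z,Q)\sim\mu\otimes\nu.
$$
Its supremum over all MDPs and all $d$ is $p^*(\alpha)$.

## III. Finite-Time Analysis of the Switching Signal

### A. Q-learning as an invertible system

We first describe a single update, in a form that also covers linear function approximation.

**Lemma 2.** Let $F(x)=x+\alpha\delta(x)v$ on $\mathbb R^m$, with $\delta$ continuous. Suppose that for some $0\le L<1/\alpha$,
$$
\delta(x+tv)-\delta(x)\ge-Lt\qquad\text{for all }x\text{ and all }t\ge0.
$$
Then:

1. $F$ is a homeomorphism of $\mathbb R^m$;
2. $\operatorname{vol}(F^{-1}(B))\le\operatorname{vol}(B)/(1-\alpha L)$ for every $B$;
3. $\delta(F(x))$ and $\delta(x)$ have the same sign.

In particular, these statements hold for $F_z$ with $L=1$.

*Proof.* The case $v=0$ is trivial. Otherwise $F$ maps each line parallel to $v$ into itself, since $F(x+tv)=x+f(t)v$ with $f(t)=t+\alpha\delta(x+tv)$. The function $f$ is continuous and satisfies
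$$
f(t')-f(t)\ge(1-\alpha L)(t'-t)\qquad\text{for }t'\ge t.
$$
It is therefore an increasing bijection of $\mathbb R$ whose inverse is $(1-\alpha L)^{-1}$-Lipschitz.

Thus $F$ is a continuous bijection of $\mathbb R^m$, and it is a homeomorphism by invariance of domain. Fubini's theorem gives statement 2. For statement 3, note that $\alpha\delta(x)=f(0)-0$ and $\alpha\delta(F(x))=f(f(0))-f(0)$. These have the same sign because $f$ is strictly increasing.

For $F_z$, raising $Q(s,a)$ cannot lower $\max_bQ(s',b)$. So $L=1$ is admissible, including when $s'=s$. ∎

Now define
$$
g(z,Q)=\begin{cases}\mathbf 1\{\pi_Q(s)=a\},&\delta_z(Q)\ge0,\\ \mathbf 1\{\pi_Q(s)\ne a\},&\delta_z(Q)<0,\end{cases}\qquad z=(s,a,s').\tag{5}
$$
This function records whether the greedy policy agrees with the direction in which the sample pushes.

**Lemma 3 (Switch identity).** For all $z$ and $Q$,
$$
\mathbf 1\{\pi_{F_z(Q)}\ne\pi_Q\}=g(z,F_z(Q))-g(z,Q).
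$$

*Proof.* Only the entry $(s,a)$ changes, so only the greedy action at $s$ can change. Whenever that action is not $a$, it is the smallest maximizer among the other actions, which does not depend on $Q(s,a)$. A switch therefore occurs exactly when $\mathbf 1\{\pi_Q(s)=a\}$ changes.

This indicator is nondecreasing in $Q(s,a)$. It can only increase if $\delta_z(Q)\ge0$, and it can only decrease if $\delta_z(Q)<0$. By statement 3 of Lemma 2, the same case of (5) applies before and after the update. ∎

The sum of these differences along a trajectory does not telescope, because the sample changes at every step. We control it by comparison with a second system.

### B. Backward comparison system

In this subsection we consider the more general recursion
$$
x_{k+1}=F_{k,z_k}(x_k)\in\mathbb R^m,\qquad 0\le k<N,\tag{6}
$$
under two conditions:

- The variables $x_0,z_0,\dots,z_{N-1}$ are independent, $z_k$ has law $\mu_k$ on the finite set $\mathcal Z$, and $x_0$ is uniform on a set $\mathcal B_0$.
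- Each $F_{k,z}$ is a homeomorphism of $\mathbb R^m$ with $\operatorname{vol}(F_{k,z}^{-1}(B))\le e^{\lambda_k}\operatorname{vol}(B)$ for all $B$, where $\lambda_k\ge0$.

Fix a set $\mathcal B$ with $0<\operatorname{vol}(\mathcal B_0)\le\operatorname{vol}(\mathcal B)<\infty$, and put
$$
K=\sum_{k=0}^{N-1}\lambda_k+\ln\frac{\operatorname{vol}(\mathcal B)}{\operatorname{vol}(\mathcal B_0)},\qquad V=\sum_{k=1}^{N-1}\mathrm{TV}(\mu_{k-1},\mu_k).
$$
The *backward comparison system* starts from a point $\tilde x_N$ that is uniform on $\mathcal B$ and independent of the samples. It undoes the updates:
$$
\tilde x_k=F_{k,z_k}^{-1}(\tilde x_{k+1}),\qquad k=N-1,\dots,0.\tag{7}
$$
In (6), the sample $z_k$ is independent of the state before the update. In (7), it is independent of the state after the update, because $\tilde x_{k+1}$ is a function of $\tilde x_N,z_{k+1},\dots,z_{N-1}$.

**Proposition 1.** Let $\mathbf z=(z_0,\dots,z_{N-1})$. For every function $\Psi\ge0$,
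$$
\mathbb E\big[\Psi(\mathbf z,x_0,\dots,x_N)\mathbf 1\{x_N\in\mathcal B\}\big]\le e^K\,\mathbb E\big[\Psi(\mathbf z,\tilde x_0,\dots,\tilde x_N)\big].
$$

*Proof.* Condition on $\mathbf z$, and let $\Phi=F_{N-1,z_{N-1}}\circ\dots\circ F_{0,z_0}$. For $B\subset\mathcal B$,
$$
\mathbb P[x_N\in B\mid\mathbf z]\le\frac{\operatorname{vol}(\Phi^{-1}(B))}{\operatorname{vol}(\mathcal B_0)}\le e^K\frac{\operatorname{vol}(B)}{\operatorname{vol}(\mathcal B)}=e^K\,\mathbb P[\tilde x_N\in B\mid\mathbf z].
$$
Given $\mathbf z$, both trajectories are obtained from their endpoints by the same inverse maps. Integrating $\Psi$ and then averaging over $\mathbf z$ proves the claim. ∎

**Proposition 2.** Let $h:\mathcal Z\times\mathbb R^m\to[0,1]$ and
$$
G=\sum_{k=0}^{N-1}\big(h(z_k,x_{k+1})-h(z_k,x_k)\big).
$$
For every $t>0$,
$$
\mathbb P\Big[x_N\in\mathcal B,\ G>1+V+\sqrt{NK/2}+\sqrt{2Nt}\Big]\le2e^{-t}.\tag{8}
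$$
If $x_N\in\mathcal B$ almost surely, then also $\mathbb E[G]\le1+V+\sqrt{NK/2}$.

*Proof.* Let $\bar h_k(x)=\sum_z\mu_k(z)h(z,x)$. Write $G=M^-+M^++R$, where
$$
M^-=\sum_{k=0}^{N-1}\big(h(z_k,x_{k+1})-\bar h_k(x_{k+1})\big),\qquad M^+=\sum_{k=0}^{N-1}\big(\bar h_k(x_k)-h(z_k,x_k)\big),
$$
and
$$
R=\bar h_{N-1}(x_N)-\bar h_0(x_0)+\sum_{k=1}^{N-1}\big(\bar h_{k-1}(x_k)-\bar h_k(x_k)\big)\le1+V.
$$

The terms of $M^+$ are martingale differences, each conditionally supported on an interval of length one. Hence
$$
\mathbb E[M^+]=0,\qquad \mathbb P\big[M^+>\sqrt{Nt/2}\big]\le e^{-t}.
$$

Let $\tilde M^-$ be the sum $M^-$ evaluated along (7). If we reveal $\tilde x_N,z_{N-1},\dots,z_0$ in this order, its terms are martingale differences of the same kind. Proposition 1 then gives, for $u>0$,
$$
\mathbb P[x_N\in\mathcal B,\ M^->u]\le e^{K-2u^2/N},\qquad \mathbb E\big[e^{uM^-}\mathbf 1\{x_N\in\mathcal B\}\big]\le e^{K+Nu^2/8}.
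$$
In the first bound, take $u=\sqrt{N(K+t)/2}\le\sqrt{NK/2}+\sqrt{Nt/2}$. A union bound yields (8).

If $x_N\in\mathcal B$ almost surely, the second bound and Jensen's inequality give $\mathbb E[M^-]\le K/u+Nu/8$. The infimum over $u>0$ is $\sqrt{NK/2}$. ∎

No continuity of $h$ was used. This is why action gaps do not appear in the results.

### C. Analysis of the original system

**Theorem 1 (Number of switches).** Let $K_N=N\lambda+n\ln(H/\eta)$. For all $N\ge1$ and $t>0$,
$$
\mathbb E[S_N]\le1+\sqrt{NK_N/2},\qquad \mathbb P\Big[S_N>1+\sqrt{NK_N/2}+\sqrt{2Nt}\Big]\le2e^{-t}.\tag{9}
$$
Moreover, almost surely,
$$
\limsup_{N\to\infty}\frac{S_N}N\le\sqrt{\lambda/2}.\tag{10}
$$

*Proof.* By Lemma 2, Q-learning has the form (6) with $\lambda_k=\lambda$ and $V=0$. Let $\mathcal B_0$ be the initial cube and let $\mathcal B=\mathcal Q$. Then $K=K_N$, and $Q_N\in\mathcal B$ by Lemma 1. With $h=g$, Lemma 3 gives $G=S_N$, so (9) follows from Proposition 2. Taking $t=2\ln(N+1)$ and applying the Borel–Cantelli lemma gives (10). ∎

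The choice $\eta=1$ gives (1). The first term of $K_N$ accounts for the volume lost in the updates. The second is a one-time cost of the initialization, and it is the only place where the problem data appear.

### D. Analysis of the final iterate

Theorem 1 concerns a time average. We next bound the probability of a switch at a single step.

**Theorem 2 (Steady state).** For every MDP and every $\alpha\in(0,1)$,
$$
p_\infty\le\min\big\{\sqrt\alpha,\sqrt{\lambda/2}\big\}.
$$

*Proof.* Let $(z,Q)\sim\mathsf R:=\mu\otimes\nu$, and let $\mathsf P$ be the law of $(z,F_z(Q))$. By Lemma 3,
$$
p_\infty=\mathsf P(g)-\mathsf R(g)\le\mathrm{TV}(\mathsf P,\mathsf R).
$$
Since $1-e^{-\lambda}=\alpha$, the Pinsker and Bretagnolle–Huber inequalities reduce the claim to $\mathrm{KL}(\mathsf P\|\mathsf R)\le\lambda$. The law $\nu$ may be singular, so we argue through a trajectory that satisfies Assumption 4.

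Let $\psi$ be bounded and continuous on $\mathcal Z\times\mathbb R^n$, and define
$$
\Lambda(Q)=\ln\sum_z\mu(z)e^{\psi(z,Q)},\qquad W=\sum_{k=0}^{N-1}\big(\psi(z_k,Q_{k+1})-\Lambda(Q_{k+1})\big).
$$
Let $\tilde W$ be the same sum along the backward system. Integrating out $z_0,z_1,\dots,z_{N-1}$ in turn shows that $\mathbb Ee^{\tilde W}=1$. By Proposition 1 and Jensen's inequality, $\mathbb E[W]\le K_N$.

By Lemma 1 and the continuity of $F_z$, the pair $(z_k,Q_{k+1})$ converges in law to $\mathsf P$, whose second marginal is $\nu$. Dividing by $N$ and letting $N\to\infty$ gives
$$
\mathsf P(\psi)-\nu(\Lambda)\le\lambda.
$$
Jensen's inequality also gives $\nu(\Lambda)\le\ln\mathsf R(e^\psi)$. The Donsker–Varadhan formula now yields $\mathrm{KL}(\mathsf P\|\mathsf R)\le\lambda$. ∎

Both theorems carry over to deterministic initial tables if we ignore switches below an arbitrarily small tolerance $\tau\in(0,1]$. Call a deterministic policy $\pi$ *$\tau$-greedy* for $Q$ if $Q(s,\pi(s))\ge\max_aQ(s,a)-\tau$ for all $s$. Call step $k$ a *$\tau$-switch* if no deterministic policy is $\tau$-greedy for both $Q_k$ and $Q_{k+1}$.

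**Corollary 1.** Let $Q_0\in\mathcal Q$ be any fixed table. The number of $\tau$-switches satisfies (9) and (10) with $\eta=\tau/4$. In addition, for every $k\ge0$,
$$
\mathbb P[\text{step }k\text{ is a }\tau\text{-switch}]\le\min\big\{\sqrt\alpha,\sqrt{\lambda/2}\big\}+\frac{4H}\tau\,\kappa^{\lfloor k/\ell\rfloor}.
$$

*Proof.* Run a second trajectory $Q'_k$ on the same samples. If $\|Q_k-Q_k'\|_\infty\le\tau/2$, the same holds at time $k+1$. At both times, the greedy policy of $Q'$ is then $\tau$-greedy for $Q$. So a $\tau$-switch of $Q$ forces a switch of $Q'$.

For the first claim, take $Q_0'$ uniform on a cube in $\mathcal Q$ of side $\tau/2$ that contains $Q_0$, and apply Theorem 1. For the second, take $Q_0'\sim\nu$ and apply Theorem 2, inequality (4) and Markov's inequality. ∎

### E. Lower bounds

**Theorem 3 (Tightness).**

1. For every $n$ divisible by four, there is an ergodic MDP with $n$ state-action pairs, $\gamma=0$ and uniform $d$, with the following property. For every $\alpha\in(0,1)$ and $N\ge2n$, if $Q_0$ is uniform on $[-\alpha/40,\alpha/40]^n$, then
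$$
\mathbb E[S_N]\ge\frac1{312}\sqrt{N(N\alpha+n)}\qquad\text{and}\qquad p_\infty\ge\frac{\sqrt\alpha}{20}.
$$
2. $\liminf_{\alpha\to0}p^*(\alpha)/\sqrt\alpha\ge1/\sqrt\pi$.

The proof is in the Appendix. Theorems 2 and 3 give (2) and (3). For $\alpha\le1/2$, they also show that both terms of $K_N$ are necessary, apart from constants and the logarithm that multiplies $n$.

Lee [6] observes that $\varepsilon$-greedy sampling falls outside the analysis given there. For the switching rate, such sampling changes the answer.

**Proposition 3.** Consider one state, two actions and reward $-1$, with any $\gamma\in[0,1)$ and $\alpha\in(0,1)$. Let $Q_0$ be uniform on $[-1,1]^2$. In place of Assumption 1, sample the currently greedy action with probability $1-\varepsilon/2$ and the other action with probability $\varepsilon/2$, where $\varepsilon\in(0,1)$. Then, almost surely,
$$
\liminf_{N\to\infty}S_N/N\ge1-\varepsilon.
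$$

*Proof.* The entries of $U_k=Q_k+H$ are almost surely positive, and the update becomes
$$
U(a)\leftarrow(1-\alpha)U(a)+\alpha\gamma\max U.
$$
For each finite action sequence, Lemma 2 shows that the initial tables leading to a tie form a null set. Hence ties almost surely never occur. Put $\varrho=1-\alpha(1-\gamma)$ and
$$
Y_k=\frac{\ln(\max U_k/\min U_k)}{\ln(1/\varrho)}>0.
$$

A greedy update multiplies the larger entry by $\varrho$. If $Y_k>1$, there is no switch and $\lfloor Y_k\rfloor$ decreases by one. If $Y_k<1$, there is a switch and $\lfloor Y_k\rfloor$ stays zero.

A non-greedy update replaces the smaller entry by a number in $[\varrho\min U_k,\max U_k)$. There is no switch, and $\lfloor Y_k\rfloor$ increases by at most one.

If $T_N$ is the number of greedy updates, it follows that
$$
0\le\lfloor Y_N\rfloor\le\lfloor Y_0\rfloor+(N-T_N)-(T_N-S_N).
$$
Thus $S_N\ge2T_N-N-Y_0$. Finally, $T_N/N\to1-\varepsilon/2$ almost surely. ∎

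**Remark 2.** This example is a randomized relative of the two-armed bandit in the appendix of [12]. Its switches occur at ever smaller scales. Theorem 1 counts such switches too, so under any fixed behavior policy with full support, the same MDP switches at rate at most $\sqrt{\lambda/2}$.

### F. Replay and linear function approximation

Proposition 2 requires neither a constant step-size nor identically distributed samples.

**Corollary 2.** Let the step-sizes $\alpha_k\in(0,1)$ be deterministic, and put
$$
K=\sum_{k<N}\ln\frac1{1-\alpha_k}+n\ln\frac H\eta.
$$

1. Under i.i.d. sampling, $\mathbb E[S_N]\le1+\sqrt{NK/2}$.
2. Let $\zeta_0,\zeta_1,\dots$ be any random sequence in $\mathcal Z$ that is independent of $Q_0$, such as a trajectory of a fixed behavior policy. Given this sequence and $Q_0$, draw the $z_k$ independently, with $z_k$ uniform over the last $\min\{k+1,B\}$ entries of $\zeta_0,\dots,\zeta_k$. For every buffer size $1\le B\le\infty$,
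$$
\mathbb E[S_N]\le1+\ln N+N/B+\sqrt{NK/2}.
$$

*Proof.* The function $g$ does not depend on the step-size, so the proof of Theorem 1 gives statement 1. For statement 2, condition on $(\zeta_k)$. Then $\mathrm{TV}(\mu_{k-1},\mu_k)\le1/\min\{k+1,B\}$, so the same proof applies with $V\le\ln N+N/B$. ∎

Next let $Q_\theta(s,a)=\phi(s,a)^T\theta$, where $\theta\in\mathbb R^m$ and $\|\phi(s,a)\|_2\le1$. Linear Q-learning is
$$
\theta_{k+1}=\theta_k+\alpha\,\delta_{z_k}(Q_{\theta_k})\,\phi(s_k,a_k).
$$
One update may now change the greedy action at every state. Let $S_N(u)$ count the changes at state $u$.

**Theorem 4.** Suppose that $|\mathcal A|\ge2$, that $\alpha(1+\gamma)<1$, and that $\theta_0$ is uniform on $[-1,1]^m$ and independent of the samples. Put $\lambda'=\ln\frac1{1-\alpha(1+\gamma)}$. For every state $u$, every $C\ge1$ and every $t>0$,
$$
\mathbb P\left[\|\theta_N\|_\infty\le C,\ \frac{S_N(u)}{|\mathcal A|-1}>1+\sqrt{\frac{N(N\lambda'+m\ln C)}2}+\sqrt{2Nt}\right]\le2e^{-t}.
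$$
Consequently, almost surely on the event $\limsup_NN^{-1}\ln\|\theta_N\|_\infty\le0$,
$$
\limsup_{N\to\infty}\frac{S_N(u)}N\le(|\mathcal A|-1)\sqrt{\lambda'/2}\qquad\text{for every }u\in\mathcal S.
$$

*Proof.* Fix $z=(s,a,s')$ and put $v=\phi(s,a)$. The map $y\mapsto\delta_z(Q_{\theta+yv})$ is $(1+\gamma)$-Lipschitz, so Lemma 2 applies with $L=1+\gamma$.

Along the line $\theta+yv$, the value of action $b$ at state $u$ is affine in $y$ with slope $\phi(u,b)^Tv$. Suppose that the greedy action changes from $b$ to $b'$ as $y$ increases. The value of $b'$ minus the value of $b$ then goes from nonpositive to nonnegative. If the slopes were equal, the two actions would be tied on the whole line, and the one with the larger index could never be selected. So $b'$ has a strictly larger slope than $b$.

Let $j(z,\theta)$ be the number of actions whose slope is strictly smaller than that of $\pi_{Q_\theta}(u)$. Define
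$$
h(z,\theta)=\begin{cases}j(z,\theta)/(|\mathcal A|-1),&\delta_z(Q_\theta)\ge0,\\ 1-j(z,\theta)/(|\mathcal A|-1),&\delta_z(Q_\theta)<0.\end{cases}
$$
The update with sample $z$ preserves the sign of $\delta_z$. It therefore never decreases $h(z,\cdot)$, and it increases $h(z,\cdot)$ by at least $1/(|\mathcal A|-1)$ when the greedy action at $u$ changes. Thus $S_N(u)\le(|\mathcal A|-1)G$.

The first claim is now (8) with $\mathcal B=[-C,C]^m$. For the second, take $C=e^{cN}$ and $t=2\ln(N+1)$, apply the Borel–Cantelli lemma, and let $c\downarrow0$ along a sequence. ∎

The iterates need not converge, and the limiting rate does not depend on the number of features. Averaging over $u$ bounds the long-run policy churn defined in [12].

## IV. Comparative Analysis

Earlier results bound the switching probability only indirectly. Suppose that every state has a unique optimal action, which leads all others by at least $\Delta>0$. A switch at step $k$ requires $Q_k$ or $Q_{k+1}$ to be at distance at least $\Delta/2$ from $Q^*$, so
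$$
\mathbb P[\sigma_{k+1}\ne\sigma_k]\le\frac2\Delta\big(\mathbb E\|Q_k-Q^*\|_\infty+\mathbb E\|Q_{k+1}-Q^*\|_\infty\big).\tag{11}
$$
Table I shows what (11) gives after the transient. There $d_{\max}=\max_{s,a}d(s,a)$, and $\tilde O$ hides logarithms.

**Table I. Bounds on the probability of a switch per update**

| Source | Bound | Needs a gap | Observation model |
|---|---|---|---|
| Theorem 2 | $\min\{\sqrt\alpha,\sqrt{\lambda/2}\}$ | no | i.i.d. |
| Lee [6], via (11) | $O\big(n\,d_{\max}H^{5/2}\sqrt\alpha/(d_{\min}^{3/2}\Delta)\big)$ | yes | i.i.d. |
| Li et al. [3] and Peng [4], via (11) | $\tilde O\big(H^{3/2}\sqrt\alpha/\Delta\big)$ | yes | Markovian |

When $\alpha$ is well below $\Delta^2/H^3$, the high-probability bounds of [3], [4] make switches much rarer than Theorem 2 does. For larger step-sizes, and for every step-size when there is a tie, the gap argument gives nothing. Theorem 2 holds in all these cases, and Theorem 3 shows that its order cannot be improved without restricting the MDP.

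Theorem 1 also complements the sample complexity in [6]. To reach accuracy $\epsilon$, that analysis uses $N=\tilde O(\epsilon^{-2})$ samples for fixed problem data, with $N\alpha=\tilde O(H/d_{\min})$. Since $n\le1/d_{\min}$, the expected number of switches during such a run is $\tilde O(\sqrt{NH/d_{\min}})=\tilde O(\epsilon^{-1})$.

Three questions remain open. We have not determined the exact constant in (3). For a deterministic initial table, the finite-time bounds count only switches above a tolerance. Finally, Markovian data are covered when they are replayed, but not when they are processed in order.

## V. Conclusion

Under i.i.d. sampling, the switching signal of Q-learning has a long-run average dwell time of order at least $\alpha^{-1/2}$ in every finite MDP, and this order is attained. The proof uses the monotonicity and volume contraction of a single update and needs no estimate of $Q_k-Q^*$. For this reason it extends to replay buffers and to linear Q-learning, even when the latter does not converge. The bound fails when the sampling follows the current greedy policy.

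## Appendix: Proof of Theorem 3

Take $\gamma=0$, two actions and $n/2$ states. From every state-action pair, the next state is uniform. Action 1 has reward $(-1)^{s'}$, which is a uniform random sign, and action 2 has a constant reward $c\in[-1,1]$. The sampled state is uniform, and action 1 is sampled with probability $\beta\in(0,1)$.

Let $\xi_0,\xi_1,\dots$ be independent uniform signs. Under $\nu$, we have $Q(s,2)=c$, and $Q(s,1)$ is distributed as
$$
X=\alpha\sum_{j\ge0}(1-\alpha)^j\xi_j,\qquad \mathbb E[X^2]=\frac\alpha{2-\alpha}.
$$

Any square-summable weighted sum $Z$ of the $\xi_j$ is symmetric and satisfies $\mathbb E[Z^4]\le3(\mathbb E[Z^2])^2$. By symmetry, convexity and Hölder's inequality, for every constant $y$,
$$
\mathbb E|Z+y|\ge\mathbb E|Z|\ge\sqrt{\mathbb E[Z^2]/3}.\tag{12}
$$

*Statement 1.* Take $c=0$ and $\beta=1/2$. Fix a state $s$, and put $Y_k=Q_k(s,1)-Q_k(s,2)$ and $m_k=\mathbb E|Y_k|$. Let $I_k$ indicate a switch at state $s$ in step $k$. With the convention $\operatorname{sgn}(0)=1$,
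$$
|Y_{k+1}|=\operatorname{sgn}(Y_k)Y_{k+1}+2|Y_{k+1}|I_k.
$$
At a switch, $|Y_{k+1}|\le|Y_{k+1}-Y_k|\le2\alpha$. Also $\mathbb E[Y_{k+1}\mid Q_k]=(1-\alpha/n)Y_k$. Therefore
$$
4\alpha\,\mathbb E[I_k]\ge m_{k+1}-m_k+\frac\alpha n\,m_k.\tag{13}
$$

In steady state, $m_{k+1}=m_k=\mathbb E|X|\ge\sqrt{\alpha/6}$ by (12). Switches at different states are disjoint events. Summing (13) over the $n/2$ states gives $p_\infty\ge\mathbb E|X|/8\ge\sqrt\alpha/20$.

For the finite-time bound, let $J$ be the number of updates of $(s,1)$ before time $k$. Given $Q_0$ and the sampled state-action pairs, $Y_k$ is distributed as a constant plus $\alpha\sum_{j<J}(1-\alpha)^j\xi_j$. Moreover,
$$
\sum_{j<J}(1-\alpha)^{2j}\ge\frac{1-e^{-2\alpha J}}{2\alpha}\ge\frac J{1+2\alpha J}\ge\frac13\min\{J,1/\alpha\}.
$$
The variable $J$ is binomial with mean $k/n$, so $\mathbb P[J\ge\lfloor k/n\rfloor]\ge1/2$ [24]. For $k\ge n$ we have $\lfloor k/n\rfloor\ge k/(2n)$, and (12) gives
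$$
m_k\ge\frac\alpha9\sqrt{\min\{k/n,1/\alpha\}}.
$$

Put $w=\sqrt{\min\{N/n,1/\alpha\}}\ge1$. Since $m_0\le\alpha/20$, we have $m_N-m_0\ge\alpha w/18$. At least $N/3$ indices satisfy $N/2\le k<N$, and for each of them $m_k\ge\alpha w/13$. Summing (13) over $k<N$ yields
$$
4\alpha\sum_{k<N}\mathbb E[I_k]\ge\frac{\alpha w}{39}\Big(1+\frac{\alpha N}n\Big).
$$
Summing over the states gives $\mathbb E[S_N]\ge w(n+\alpha N)/312$. The claim follows because $w^2\ge N/(n+\alpha N)$.

*Statement 2.* Let $X'=(1-\alpha)X+\alpha\xi$, where $\xi$ is a uniform sign independent of $X$. Let $q(c)$ be the probability that $c$ lies strictly between $X$ and $X'$. Then $p_\infty\ge\beta q(c)$. Letting $\beta\to1$ gives $p^*(\alpha)\ge q(c)$ for every $c\in[-1,1]$.

Fix $u>0$ and put $y=u\sqrt\alpha$, with $\alpha$ small enough that $2\alpha<y<1$. If $|X|\le y-2\alpha$, the interval between $X$ and $X'$ lies in $[-y,y]$ and has length $\alpha|\xi-X|\ge\alpha(1-y)$. By Fubini's theorem,
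$$
2y\,p^*(\alpha)\ge\int_{-y}^yq(c)\,dc\ge\alpha(1-y)\,\mathbb P[|X|\le y-2\alpha].
$$
By Lindeberg's central limit theorem, $X/\sqrt\alpha$ converges in law as $\alpha\to0$ to a centered normal variable of variance $1/2$. Hence
$$
\liminf_{\alpha\to0}\frac{p^*(\alpha)}{\sqrt\alpha}\ge\frac1{2u}\int_{-u}^u\frac{e^{-x^2}}{\sqrt\pi}\,dx.
$$
Letting $u\downarrow0$ completes the proof. ∎
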